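\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{\ensuremath{\boldsymbol{\mathcal{H}}}\!\!}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hyp}[1]{$\mathcal{H}$\ref{#1}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{$\blacktriangleright$ #1}\par\noindent}

\title{Stochastic Gradient Descent on {\L}ojasiewicz Landscapes:\\
Sharp Rates and Convergence Thresholds up to Lipschitz Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

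\begin{document}
\maketitle

\begin{abstract}
We study stochastic gradient descent (SGD) on nonconvex landscapes of class $\mathcal{C}^{1+\alpha}$, $0<\alpha\leq2$, under a local {\L}ojasiewicz condition.
For learning rates $n^{-s}$, convergence to a single point is guaranteed if and only if $s>\frac{1+\alpha}{1+2\alpha}$.
In particular, for an unbiased oracle with four moments, a Lipschitz Hessian lowers the known threshold $\frac23$ to $\frac35$, and raises the best function-value exponent from $\frac1{4\beta-1}$ to $\frac2{7\beta-2}$, where $\beta\geq\frac23$ is the {\L}ojasiewicz exponent.
For $\alpha\leq1$, the oracle may be biased and needs only two moments.
We determine the exact worst-case exponents of the function values and of the iterates, whatever the nature of the stationary point reached.
The matching lower bounds hold in dimension three with unbiased two-point noise.
\end{abstract}

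\section*{Introduction}

When SGD is run on a nonconvex loss landscape $F$, mild conditions ensure that the gradients $(\nabla F(\theta_n))_{n\geq0}$ vanish and that the values $(F(\theta_n))_{n\geq0}$ settle at a random level $F_\star$.
They do not say how fast this level is approached, nor whether the iterates have a limit, a property known as global convergence.
Both questions are usually addressed through the local {\L}ojasiewicz inequality $|F(\theta)-F(\theta_\star)|^\beta\leq\zeta\|\nabla F(\theta)\|$, assumed near each stationary point $\theta_\star$~\cite{AMA05}.
It allows for saddle points, degenerate minima and continua of stationary points.

Take learning rates $\gamma_n=\gamma_1n^{-s}$ and a Lipschitz gradient.
\cite{Tad15} obtains global convergence for $s>\frac34$.
\cite{DK24} reaches $s>\frac23$ with noise moments of order $q>\frac1{2s-1}$, $q\geq2$, and argues from a counterexample for diffusions~\cite{DK22} that $\frac23$ is the natural limit.
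\cite{QMM24} covers $s>\frac23$ for unbiased oracles with bounded variance and provides almost sure rates.
For the function values, the best exponent available under local or global {\L}ojasiewicz conditions is $\frac1{4\beta-1}$~\cite{Fat+22,Wei+24,QMM24,Weg26}.

Our starting point is~\cite{Lou24}, which allows for an $\alpha$-H\"older gradient and a biased oracle with finite variance.
Its Theorem~1.17 bounds $F(\theta_n)-F_\star$ from above, in high probability, by a multiple of
\begin{equation*}
n^{-s(\alpha\wedge\frac12)}\quad\text{if $\beta\leq\tfrac12$},
\qquad
n^{-\left(\frac{1-s}{2\beta-1}\wedge((1+\alpha)s-1)\wedge(s-\frac12)\right)}\quad\text{if $\beta>\tfrac12$},
\end{equation*}
and its Theorem~1.23 gives global convergence for $s>\frac34\vee\frac2{2+\alpha}$.

Smoothness beyond a Lipschitz gradient has been exploited for other purposes.
With a Lipschitz Hessian, \cite{FLZ19} shows that SGD finds an approximate stationary point faster, and \cite{Mas+22} improves the sample complexity under gradient domination by means of a second order method.
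\cite{KK26} uses $\mathcal{C}^2$ regularity when $\beta=\frac12$ and the noise vanishes at the minima.

\medskip
We treat the whole scale $\mathcal{C}^{1+\alpha}$, $0<\alpha\leq2$. In this work,
\begin{itemize}
\item Theorem~\ref{thm:rough} replaces the rates of~\cite[Theorem~1.17]{Lou24} with sharp two-sided ones, under the same conditions on the landscape and the oracle;
\item Theorem~\ref{thm:smooth} shows that, for unbiased SGD, the rates keep improving for $1<\alpha\leq2$ and pass the exponent $\frac1{4\beta-1}$;
\item Theorem~\ref{thm:iterates} proves global convergence, with rates, for $s>\frac{1+\alpha}{1+2\alpha}$, a threshold that lies below $\frac23$ as soon as $\alpha>1$;
\item Theorem~\ref{thm:optimal} shows that neither this threshold nor any of the exponents can be improved.
\end{itemize}

Section~\ref{sec:SGD} sets the framework, states the results and discusses them.
Sections~\ref{sec:speed}--\ref{sec:optimal} contain the proofs, and Appendix~\ref{apx} gathers the ancillary lemmas.

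\section{Stochastic Gradient Descent}
\label{sec:SGD}

Let $F\colon\R^m\to\R$, let $(X_n)_{n\geq1}$ be independent copies of a random variable $X$, and let $g$ be a measurable $\R^m$-valued oracle with mean $b(\theta)=\E[g(X,\theta)]$.
Starting from $\theta_0\in L^2(\Pb)$, independent of $(X_n)_{n\geq1}$, we consider
\begin{equation}\tag{SGD}
\theta_n=\theta_{n-1}-\gamma_ng(X_n,\theta_{n-1}),\quad n\geq1.
\end{equation}
We fix $\alpha\in(0,2]$ and write
\[
a=\frac\alpha{1+\alpha},\qquad t_n=\sum_{k=1}^n\gamma_k.
\]

\begin{assumption}\label{asp:F}
$F$ is lower bounded and differentiable, and $\|\nabla F(\theta')-\nabla F(\theta)\|\leq L\|\theta'-\theta\|^{\alpha\wedge1}$ on $\R^m$.
If $\alpha>1$, then $\nabla^2F$ exists and is locally $(\alpha-1)$-H\"older continuous.
\end{assumption}

\begin{assumption}\label{asp:g}
For some $C>0$ and $0<\kappa\leq c$, and for all $\theta\in\R^m$,
\[
\E[\|g(X,\theta)\|^2]\leq C(1+F(\theta)-\inf F),\quad
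b(\theta)^\top\nabla F(\theta)\geq\kappa\|\nabla F(\theta)\|^2,\quad
\|b(\theta)\|\leq c\|\nabla F(\theta)\|.
\]
If $\alpha>1$, then $b=\nabla F$ and $\theta\mapsto\E[\|g(X,\theta)\|^4]$ is locally bounded.
\end{assumption}

\begin{assumption}\label{asp:gamma}
$(\gamma_n)_{n\geq1}$ is positive and nonincreasing, $t_n\to\infty$ and $\sum_n\gamma_n^{1+(\alpha\wedge1)}<\infty$.
\end{assumption}

\begin{assumption}\label{asp:coercive}
$F(\theta)\to\infty$ as $\|\theta\|\to\infty$.
\end{assumption}

\begin{assumption}\label{asp:Loj}
Every stationary point $\theta_\star$ has a neighborhood on which $|F-F(\theta_\star)|^\beta\leq\zeta\|\nabla F\|$, for some $\beta\in(0,1)$ and $\zeta>0$ that may depend on $\theta_\star$.
\end{assumption}

For $\alpha\leq1$, these are the first five assumptions of~\cite{Lou24}, to which we have only added the monotonicity of the learning rates.
For $\alpha>1$, they imply those assumptions with exponent $1$.
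In both cases, the following result applies.

\begin{proposition}[{\cite[Theorem~1.5, Lemmas~1.6 and~2.1]{Lou24}}]\label{prp:base}
Under \hyp{asp:F}--\ref{asp:coercive}, one has $\sup_n\E[F(\theta_n)]<\infty$.
Almost surely, $(\theta_n)_{n\geq0}$ is bounded, $\nabla F(\theta_n)\to0$, and $F(\theta_n)$ tends to a finite limit $F_\star$.
\end{proposition}

\subsection{Convergence Rate Analysis}

The relevant {\L}ojasiewicz parameters depend on where the trajectory ends up.
We let $\Omega_{\beta,\zeta}$ be the event that, for some integer $N$,
\begin{equation}\label{eq:Omega}
|F(\theta)-F_\star|^\beta\leq\zeta\|\nabla F(\theta)\|
\quad\text{whenever $\|\theta-\theta_k\|\leq\tfrac1N$ for some $k\geq N$.}
\end{equation}

\begin{remark}\label{rmk:cover}
By Proposition~\ref{prp:base}, the set $\mathcal{A}$ of accumulation points is almost surely compact, consists of stationary points of level $F_\star$, and satisfies $\mathrm{dist}(\theta_n,\mathcal{A})\to0$.
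Up to null sets, $\Omega_{\beta,\zeta}$ is thus the event that $(\beta,\zeta)$ is admissible at every point of $\mathcal{A}$, and it increases with $\beta$ and $\zeta$.
Under \hyp{asp:Loj}, a finite cover of $\mathcal{A}$ shows that almost every trajectory belongs to some $\Omega_{\beta,\zeta}$ with $\beta<1$ and $\zeta$ rational.
Since $\beta$ can be increased, we take $\beta\geq a$ throughout.
For $\alpha\leq1$, any exponent that is valid at all global minimizers already satisfies this~\cite[Remark~1.8]{Lou24}.
\end{remark}

We write $Z_n=\OO_\Pb(w_n)$ on an event $E$ if, for every $\delta>0$, there is $C_\delta$ such that $\Pb(E,|Z_n|>C_\delta w_n)\leq\delta$ for all $n\geq1$.

\begin{theorem}\label{thm:rough}
Assume \hyp{asp:F}--\ref{asp:Loj} with $\alpha\leq1$. Let $\beta\in[a,1]$ and $\zeta>0$.
Set $\lambda=\limsup_n\gamma_n^{-1}\ln(\gamma_{n-1}/\gamma_n)$, $\widehat\gamma_n=\max\{\gamma_k\colon t_k>t_n/2\}$ and
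\[
w_n=\begin{cases}
\gamma_n^{a/\beta}&\text{if $\beta<\frac12$ and $\lambda<\infty$,}\\
\gamma_n^\nu&\text{if $\beta=\frac12$, $0<\nu\leq2a$ and $\nu\lambda<\kappa/\zeta^2$,}\\
\widehat\gamma_n^{a/\beta}+t_n^{-1/(2\beta-1)}&\text{if $\beta>\frac12$.}
\end{cases}
\]
Then $|F(\theta_n)-F_\star|=\OO_\Pb(w_n)$ on $\Omega_{\beta,\zeta}$.
More precisely, there are events $E_N$ increasing to $\Omega_{\beta,\zeta}$, up to a null set, and constants $C_N$ such that
\begin{equation}\label{eq:tail}
\Pb\big(E_N,|F(\theta_n)-F_\star|\geq h\big)\leq C_N\Big(\frac{w_n}h\Big)^{2\beta},\quad h>0,\;n\geq1.
\end{equation}
\end{theorem}

The rates are easier to read for polynomial schedules.

\begin{assumption}\label{asp:poly}
$\gamma_n=\gamma_1n^{-s}$, with $\frac1{1+(\alpha\wedge1)}<s<1$.
\end{assumption}

Under \hyp{asp:poly}, we define
\begin{equation}\label{eq:r}
r=sa\wedge\frac{\beta(1-s)}{(2\beta-1)^+},
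\qquad\text{so that}\qquad n^{-r/\beta}\leq n^{1-s-2r},
\end{equation}
the fraction being infinite for $\beta\leq\frac12$.
Here $\lambda=0$ and $\widehat\gamma_n\asymp\gamma_n$, so Theorem~\ref{thm:rough} reads
\begin{equation}\label{eq:rate}
|F(\theta_n)-F_\star|=\OO_\Pb(n^{-r/\beta})\quad\text{on $\Omega_{\beta,\zeta}$.}
\end{equation}
The same formula remains valid beyond Lipschitz gradients.

\begin{theorem}\label{thm:smooth}
Assume \hyp{asp:F}--\ref{asp:poly} with $1<\alpha\leq2$. Let $\beta\in[a,1)$ and $\zeta>0$.
Then, almost surely on $\Omega_{\beta,\zeta}$, for every $\epsilon>0$,
\[
|F(\theta_n)-F_\star|=\OO(n^{-r/\beta+\epsilon}).
\]
\end{theorem}

Unlike~\cite[Theorem~1.17]{Lou24}, both theorems also control the excursions below $F_\star$, which can occur near saddle points.
For $\beta\leq\frac12$, the exponent $\frac{sa}\beta$ is strictly larger than $s(\alpha\wedge\frac12)$.
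For $\beta>\frac12$, either $\frac r\beta=\frac{1-s}{2\beta-1}$, or $r=sa$ and \eqref{eq:r} gives $\frac r\beta\geq(1+2a)s-1$, which is at least $(1+\alpha)s-1$ when $\alpha\leq1$.
Hence \eqref{eq:rate} is never slower than the bound of~\cite{Lou24}.

\begin{remark}
For $\beta>\frac12$, the exponent $\frac r\beta$ is maximal at $s=\frac\beta{\beta+a(2\beta-1)}$, where it equals $\frac a{\beta+a(2\beta-1)}$.
For $\alpha=1$, this is $\frac1{4\beta-1}$, against $\frac1{4\beta}$ in~\cite[Remark~1.19(i)]{Lou24}.
For $\alpha=2$, it is $\frac2{7\beta-2}$, which corresponds to $\varepsilon^{-(7\beta/2-1)-\oo(1)}$ iterations for a tolerance $\varepsilon$.
This is the exponent that~\cite{Mas+22} obtains for a stochastic cubic Newton method.
Here it is reached by the last iterate of plain SGD, although only asymptotically and with a random constant.
\end{remark}

\subsection{Global Convergence Analysis}

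\begin{theorem}\label{thm:iterates}
Assume \hyp{asp:F}--\ref{asp:Loj}.
\begin{enumerate}[\bf(i)]
\item If $\alpha\leq1$ and $\sum_n\gamma_n^{1+a}<\infty$, then $(\theta_n)_{n\geq0}$ converges almost surely to a stationary point $\theta_\star$.
\item For every $\alpha\in(0,2]$, the same conclusion holds under \hyp{asp:poly} with
\[
s>\frac1{1+a}=\frac{1+\alpha}{1+2\alpha}.
\]
Moreover, for $\beta\in[a,1)$, one has $r>1-s$ and, on $\Omega_{\beta,\zeta}$,
\[
\|\theta_n-\theta_\star\|=\begin{cases}
\OO_\Pb(n^{1-s-r})&\text{if $\alpha\leq1$,}\\
\OO(n^{1-s-r+\epsilon})\text{ almost surely, for every $\epsilon>0$,}&\text{if $\alpha>1$.}
\end{cases}
\]
\end{enumerate}
\end{theorem}

For every $\alpha\leq1$, the threshold is strictly below $\frac34\vee\frac2{2+\alpha}$, and (i) covers $s=1$ without the lower bound on $\gamma_1$ required in~\cite[Theorem~1.23]{Lou24}.
For $\alpha=1$ and an unbiased oracle, the range $s>\frac23$ and, up to an arbitrarily small loss, the iterate exponent are due to~\cite{QMM24}.
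For $\alpha=2$, the threshold is $\frac35$.

\subsection{Optimality Analysis}

We call \emph{two-point instance} a problem on $\R^3$ satisfying \hyp{asp:F}--\ref{asp:Loj}, with deterministic $\theta_0$ and $g(X,\theta)=\nabla F(\theta)-X\mathbf{n}(\theta)$, where $X$ is uniform on $\{-1,1\}$ and $\mathbf{n}$ is a bounded measurable vector field.

\begin{theorem}\label{thm:optimal}
Let $\alpha\in(0,2]$.
\begin{enumerate}[\bf(i)]
\item For every schedule satisfying \hyp{asp:gamma} and $\sum_n\gamma_n^{1+a}=\infty$, there is a two-point instance for which $\mathcal{A}$ is almost surely a whole circle.
\item Under \hyp{asp:poly}, for every $\beta\in[a,1)$, there is a two-point instance with $\Pb(\Omega_{\beta,\zeta})=1$ for some $\zeta$ and $\liminf_nn^{r/\beta}(F(\theta_n)-F_\star)>0$ almost surely.
\item If in addition $s>\frac1{1+a}$, there is a two-point instance with $\Pb(\Omega_{\beta,\zeta})=1$ for some $\zeta$ and $\liminf_nn^{r+s-1}\|\theta_n-\theta_\star\|>0$ almost surely.
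\end{enumerate}
\end{theorem}

Under \hyp{asp:poly}, our rates are therefore exact up to a constant for $\alpha\leq1$, and up to a factor $n^\epsilon$ for $\alpha>1$.
Remark~\ref{rmk:bias} shows that the gain for $\alpha>1$ is lost if the condition $b=\nabla F$ is dropped.

\section{Convergence Rate Proofs}
\label{sec:speed}

The letter $C$ denotes positive constants whose value may vary. We write
\[
Y_n=F(\theta_n)-F_\star,\quad G_n=\|\nabla F(\theta_n)\|,\quad g_n=g(X_n,\theta_{n-1}),\quad\xi_n=g_n-b(\theta_{n-1}),\quad M_n=\sum_{k=1}^n\gamma_k\xi_k.
\]
By \hyp{asp:g} and Proposition~\ref{prp:base}, $\sup_n\E[\|g_n\|^2]<\infty$. Hence the martingale $(M_n)$ converges almost surely and in $L^2(\Pb)$.

\subsection{H\"older Gradients}

Let $\alpha\leq1$.
We first compare $F$ with a Gaussian smoothing of itself.
Trading H\"older regularity for an inexact Lipschitz one is a classical device, see~\cite{DGN14,NS17}.
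For $p\leq q$, set
\[
D_{p,q}=\sum_{k=p+1}^q\gamma_kG_{k-1}^2,\qquad e_{p,q}=\gamma_{p+1}+(t_q-t_p)\gamma_{p+1}^{2a}.
\]
Given $\eta\in(0,1)$, let $R_{p,q}$ be the least nonnegative number such that
\begin{equation}\label{eq:energy}
-2cD_{p,k}-R_{p,q}\leq Y_k-Y_p\leq-(1-\eta)\kappa D_{p,k}+R_{p,q},\quad p\leq k\leq q.
\end{equation}
The events of Theorem~\ref{thm:rough} are
\[
E_N=\Omega_{\beta,\zeta}\cap\Big\{\sup_kF(\theta_k)-\inf F\leq N\Big\}\cap\big\{|Y_k|\leq1\text{ and }|Y_k|^\beta\leq\zeta G_k\text{ for all }k\geq N\big\}.
\]
From now on, $N$ is fixed and constants may depend on it.

\begin{lemma}\label{lmm:energy}
For all $p<q$ and $h>0$, $\Pb(E_N,R_{p,q}>h)\leq Ce_{p,q}/h$.
\end{lemma}

\begin{proof}
Let $\gamma=\gamma_{p+1}$ and let $\widetilde F$ be given by Lemma~\ref{lmm:smoothing}.
For $k>p$, Taylor's formula and $\gamma_k\leq\gamma$ give
\[
\big|\widetilde F(\theta_k)-\widetilde F(\theta_{k-1})+\gamma_k\nabla\widetilde F(\theta_{k-1})^\top g_k\big|\leq C\gamma^{2a}\gamma_k\|g_k\|^2.
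\]
By \hyp{asp:g}, $\|\nabla\widetilde F-\nabla F\|\leq C\gamma^a$ and Young's inequality,
\[
\big(1-\tfrac\eta2\big)\kappa G_{k-1}^2-C\gamma^{2a}\leq\nabla\widetilde F(\theta_{k-1})^\top b(\theta_{k-1})\leq\tfrac32cG_{k-1}^2+C\gamma^{2a}.
\]
The martingale
\[
Z_k=\sum_{j=p+1}^k\gamma_j\nabla\widetilde F(\theta_{j-1})^\top\xi_j\mathbf{1}_{F(\theta_{j-1})-\inf F\leq N},\quad p\leq k\leq q,
\]
has bracket $\langle Z\rangle_k\leq C_1\gamma(D_{p,k}+e_{p,q})$.
Apply Lemma~\ref{lmm:martingale}(i) to $\pm Z$ with $\vartheta=\frac{\eta\kappa}{2C_1\gamma}$.
Outside an event of probability at most $C\gamma/h$, we get $|Z_k|\leq\frac h2+\frac{\eta\kappa}2(D_{p,k}+e_{p,q})$ for all $k$.
When this holds and $E_N$ occurs, summing the previous estimates and using $|\widetilde F-F|\leq C\gamma$ yields
\[
R_{p,q}\leq\frac h2+U,\qquad U=Ce_{p,q}+C\gamma^{2a}\sum_{k=p+1}^q\gamma_k\|g_k\|^2.
\]
Since $\E[U]\leq Ce_{p,q}$, Markov's inequality concludes the proof.
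\end{proof}

The next lemma says that a positive gap was larger in the past, and that a negative gap will be larger in the future.
It is pathwise, so it does not matter that $F_\star$ and $E_N$ depend on the whole trajectory.

\begin{lemma}\label{lmm:link}
Let $0<\mu<\kappa/\zeta^2$. For $\eta$ small enough, the following holds on $E_N$.
If $N\leq p<q$, $h>0$, $\mu(t_q-t_p)\geq\eta h^{1-2\beta}$ and $R_{p,q}\leq\eta^2h$, then
\[
Y_q\geq h\;\Rightarrow\;Y_p\geq\ee^\eta h,
\qquad
Y_p\leq-h\;\Rightarrow\;Y_q\leq-\ee^\eta h.
\]
\end{lemma}

\begin{proof}
Here $C$ only depends on $c/\kappa$.
If either implication fails, then $Y_p-Y_q\leq(\ee^\eta-1)h$ and $|Y_p|\vee|Y_q|\geq h$.
The upper bound in \eqref{eq:energy} gives $\kappa D_{p,q}\leq(1+C\eta)\eta h$.
Both bounds in \eqref{eq:energy} then give $|Y_k-Y_p|\leq C\eta h$, hence $|Y_k|\geq(1-C\eta)h$, for $p\leq k\leq q$.
By the definition of $E_N$,
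\[
\kappa D_{p,q}\geq\frac\kappa{\zeta^2}(t_q-t_p)(1-C\eta)^2h^{2\beta}\geq\frac\kappa{\mu\zeta^2}(1-C\eta)^2\eta h.
\]
The two estimates of $\kappa D_{p,q}$ are incompatible for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
On $E_N$, one has $|Y_n|\leq N$ for all $n$ and $|Y_n|\leq1$ for $n\geq N$.
It thus suffices to prove \eqref{eq:tail} for $n$ large and $C_0w_n\leq h\leq1$, with a constant $C_0\geq1$ of our choice.
Fix $\mu<\kappa/\zeta^2$. If $\beta=\frac12$, choose it together with $\lambda'>\lambda$ so that $\nu\lambda'<\mu$.
Take $\eta$ from Lemma~\ref{lmm:link} and define
\[
h_i=\ee^{i\eta}h,\qquad I=\min\{i\colon h_i>1\},\qquad T_i=\frac\eta\mu h_i^{1-2\beta}.
\]
Suppose that $i<I$ and $T_i\leq t_q-t_p\leq T_i+\gamma_{p+1}$.
Then Lemma~\ref{lmm:energy}, the inequality $1\wedge x\leq x^{2a}$ and $\beta\geq a$ give
\begin{equation}\label{eq:link}
\Pb(E_N,R_{p,q}>\eta^2h_i)\leq1\wedge\frac{C\gamma_{p+1}}{h_i}+\frac{C\gamma_{p+1}^{2a}}{h_i^{2\beta}}\leq\frac{C\gamma_{p+1}^{2a}}{h_i^{2\beta}}.
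\end{equation}

\step{Step 1. Negative gaps.}
Let $q_0=n$ and let $q_{i+1}$ be the first index with $t_{q_{i+1}}-t_{q_i}\geq T_i$.
On $E_N$, if $Y_n\leq-h$ and $R_{q_i,q_{i+1}}\leq\eta^2h_i$ for all $i<I$, then Lemma~\ref{lmm:link} gives $Y_{q_I}<-1$, which is impossible.
Summing \eqref{eq:link} over $i$,
\[
\Pb(E_N,Y_n\leq-h)\leq C\gamma_n^{2a}h^{-2\beta}\leq C(w_n/h)^{2\beta}.
\]

\step{Step 2. Positive gaps.}
Let $p_0=n$ and let $p_{i+1}$ be the last index with $t_{p_i}-t_{p_{i+1}}\geq T_i$.
These indices exist for $i<I$ and are at least $N'$, provided that
\begin{equation}\label{eq:room}
\sum_{i<I}(T_i+\gamma_{N'+1})\leq t_n-t_{N'}.
\end{equation}
If \eqref{eq:room} holds for some $N'\geq N$, the argument of Step~1, run backward, gives
\begin{equation}\label{eq:back}
\Pb(E_N,Y_n\geq h)\leq C\sum_{i<I}\gamma_{p_{i+1}+1}^{2a}h_i^{-2\beta}.
\end{equation}

If $\beta>\frac12$, then $T_i\geq\eta/\mu$ for $i<I$, so the sum in \eqref{eq:room} is at most $Ch^{1-2\beta}$. This is at most $t_n/2$ for $C_0$ large.
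Take for $N'$ the last index with $t_{N'}\leq t_n/2$.
Then \eqref{eq:back} is at most $C\widehat\gamma_n^{2a}h^{-2\beta}$.

If $\beta<\frac12$, then $\sum_{i<I}T_i$ is bounded by a constant $S$, and $I=\OO(|\ln\gamma_n|)$.
Take for $N'$ the last index with $t_n-t_{N'}\geq S+1$.
Since $\lambda<\infty$, one has $\gamma_{N'+1}\leq C\gamma_n$.
Hence \eqref{eq:room} holds for $n$ large, and \eqref{eq:back} is at most $C\gamma_n^{2a}h^{-2\beta}$.

If $\beta=\frac12$, fix $N'\geq N$ so large that $\gamma_{N'}\leq1$, that $\gamma_k\leq\gamma_n\ee^{\lambda'(t_n-t_k)}$ for $N'\leq k\leq n$, and that $T=\eta/\mu+\gamma_{N'}$ satisfies $\nu\lambda'T<\eta$.
As $h\geq\gamma_n^\nu$,
\[
IT\leq T+\frac T\eta\ln\frac1h\leq C+\frac{\nu\lambda'T}\eta(t_n-t_{N'}),
\]
which gives \eqref{eq:room} for $n$ large.
Then \eqref{eq:back} is at most $C\gamma_n^\nu h^{-1}\sum_i\ee^{(\nu\lambda'T-\eta)i}\leq C\gamma_n^\nu/h$.
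\end{proof}

\subsection{H\"older Hessians}
\label{ssec:Hessian}

Let $1<\alpha\leq2$ and assume \hyp{asp:poly}. Note that $\beta\geq a>\frac12$.
The gradients $G_n$ are now a poor measure of progress: in directions of large curvature, the noise can keep them of order $\sqrt{\gamma_n}$ without transporting the iterates.
We therefore measure progress along a noiseless trajectory that shadows SGD on a quadratic model of $F$.

Comparing SGD with gradient descent on a quadratic model, until it exits a ball, is an idea of~\cite{FLZ19}.
Here the radius and the duration adapt to the trajectory, and the unstable directions are solved backward in time, as in the Lyapunov--Perron method.
No excitation of the noise is then needed at saddle points.

We may assume that $2as<1$.
Otherwise $s\geq\frac1{2\beta}$, so that $r=\frac{\beta(1-s)}{2\beta-1}\leq\frac12$.
Since $s<1$, we can lower $\alpha$ within $(1,2]$ until $sa$ is slightly below $\frac12$, and this changes $r$ arbitrarily little.
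Next, fix $s'\in(0,s)$ and set
\[
\varepsilon_p=p^{-s'a},\qquad r'=s'a\wedge\frac{\beta(1-s)}{2\beta-1}.
\]
Then $r'\to r$ as $s'\to s$.
Finally, fix a trajectory in $\Omega_{\beta,\zeta}$ for which the conclusions of Proposition~\ref{prp:base} and Lemma~\ref{lmm:noise} hold. Constants may depend on this trajectory.

\begin{lemma}\label{lmm:window}
For every large $p$, there exist $q\in(p,2p]$ and $v>0$ such that, with $\tau=t_q-t_p$,
\begin{gather}
\tau=\oo(t_p),\qquad\tau\varepsilon_p^2\leq C\varepsilon_p^{1/\beta},\label{eq:W0}\\
Y_q\leq Y_p-\tfrac18\tau v^2+C\tau\varepsilon_p^2,\label{eq:W1}\\
|Y_k-Y_p|\leq C\tau v^2,\qquad\|\theta_k-\theta_p\|\leq C\tau v,\qquad p\leq k\leq q,\label{eq:W2}\\
|Y_p|\leq C(v^{1/\beta}+\tau v^2).\label{eq:W3}
\end{gather}
\end{lemma}

\begin{proof}
Let $\delta\in(0,1]$. It will be fixed in Step~3, and the constants of Step~2 do not depend on it.

\step{Step 1. Choice of the window.}
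Set $d_*=p^{-s'/(1+\alpha)}$, so that $d_*^\alpha=\varepsilon_p$, and $d_k=d_*\vee\max_{p\leq i\leq k}\|\theta_i-\theta_p\|$.
Let $q$ be the first index such that $(t_q-t_p)d_q^{\alpha-1}\geq\delta$, and write $d=d_q$.
For $p$ large,
\[
\tau\leq2d_*^{1-\alpha}=2p^{s'(2a-1)}=\oo(p^{1-s}),
\]
because $2as<1$. This gives $q\leq2p$, and also \eqref{eq:W0}, since $d_*^{1+\alpha}=\varepsilon_p^{1/a}\leq\varepsilon_p^{1/\beta}$.

As $G_n\to0$ and $(M_n)$ converges, the displacement over any fixed duration vanishes as $p\to\infty$. Hence $\tau\to\infty$.
By Lemma~\ref{lmm:noise}, each step of the window has length at most $Cp^{-s'/2}\leq d_*$, so $d_q\leq2d_{q-1}$.
For $p$ large, the minimality of $q$ therefore yields
\begin{equation}\label{eq:size}
\delta\leq\tau d^{\alpha-1}\leq4\delta.
\end{equation}
In particular, $d\to0$ as $p\to\infty$. We set $e=d^{1+\alpha}\geq p^{-s'}$.

\step{Step 2. Shadowing.}
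Let $Q$ be the second order Taylor polynomial of $F$ at $\theta_p$, and $H=\nabla^2F(\theta_p)$.
Within distance $2d$ of $\theta_p$,
\begin{equation}\label{eq:Taylor}
|F-Q|\leq Ce,\qquad\|\nabla F-\nabla Q\|\leq Cd^\alpha.
\end{equation}
Define $(W_k)_{p\leq k\leq q}$ by $W_p=0$ and $\theta_k=\theta_{k-1}-\gamma_k\nabla Q(\theta_{k-1})+W_k-W_{k-1}$.
By Lemma~\ref{lmm:noise}, \eqref{eq:Taylor} and \eqref{eq:size}, for $p\leq i\leq j\leq q$,
\[
\|W_j-W_i\|^2\leq2p^{-s'}(1+t_j-t_i)+C(t_j-t_i)\tau d^{2\alpha}\leq Ce(1+t_j-t_i).
\]
Let $A=(H^2)^{1/2}+\tau^{-1}\mathrm{Id}$.
Applying Lemma~\ref{lmm:linear}(i) in an orthonormal eigenbasis of $H$, we find $(u_k)_{p\leq k\leq q}$ such that
\[
u_k=(\mathrm{Id}-\gamma_kH)u_{k-1}+W_k-W_{k-1},\qquad u_k^\top Au_k\leq Ce.
\]
In particular $\|u_k\|^2\leq C\tau e\leq C\delta d^2$, and we take $\delta$ small enough that $\|u_k\|\leq d/4$.
The points $z_k=\theta_k-u_k$ then lie within $2d$ of $\theta_p$ and follow the exact recursion
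\[
z_k=z_{k-1}-\gamma_k\nabla Q(z_{k-1}).
\]
Let $D=\sum_{k=p+1}^q\gamma_k\|\nabla Q(z_{k-1})\|^2$.
Since $\gamma_kL\leq\frac12$, the sequence $Q(z_k)$ is nonincreasing, and
\begin{equation}\label{eq:GD}
\tfrac12D\leq Q(z_p)-Q(z_q)\leq\tfrac32D,\qquad\|z_k-z_p\|^2\leq\tau D.
\end{equation}
Moreover $\nabla Q(z_k)=(\mathrm{Id}-\gamma_kH)\nabla Q(z_{k-1})$, so Lemma~\ref{lmm:linear}(ii) gives $\nabla Q(z_k)^\top A^{-1}\nabla Q(z_k)\leq CD$.
Now $Q(\theta_k)-Q(z_k)=\nabla Q(z_k)^\top u_k+\frac12u_k^\top Hu_k$.
By the Cauchy--Schwarz inequality and \eqref{eq:Taylor},
\begin{equation}\label{eq:compare}
|F(\theta_k)-Q(z_k)|\leq C(\sqrt{De}+e)\leq\tfrac18D+C_1e,\quad p\leq k\leq q.
\end{equation}

\step{Step 3. Conclusion.}
If $d>d_*$, then $d\leq\max_k\|z_k-z_p\|+d/2$. Thus $d^2\leq4\tau D$, and \eqref{eq:size} gives $e\leq16\delta D$.
If $d=d_*$, then \eqref{eq:size} gives $e\leq\tau\varepsilon_p^2/\delta$.
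In both cases,
\begin{equation}\label{eq:e}
e\leq16\delta D+\tau\varepsilon_p^2/\delta.
\end{equation}
Fix $\delta$ so that also $32C_1\delta\leq\frac18$, and define $v^2=D/\tau+\varepsilon_p^2$.
By \eqref{eq:GD} and \eqref{eq:compare}, $Y_q-Y_p\leq-\frac14D+2C_1e$, and \eqref{eq:W1} follows from \eqref{eq:e}.
Next, \eqref{eq:e} and \eqref{eq:size} give
\[
e\leq C\tau v^2,\qquad d^2\leq e\tau/\delta\leq C\tau^2v^2,\qquad d^\alpha\leq4\delta d/\tau\leq Cv.
\]
Together with \eqref{eq:GD} and \eqref{eq:compare}, this proves \eqref{eq:W2}.

Finally, some $k$ satisfies $\|\nabla Q(z_k)\|\leq v$, hence $\|\nabla F(z_k)\|\leq Cv$.
Since $d\to0$, \eqref{eq:Omega} applies at $z_k$ and gives $|F(z_k)-F_\star|\leq Cv^{1/\beta}$.
By \eqref{eq:Taylor}--\eqref{eq:compare}, $|F(z_k)-F(\theta_p)|\leq C(D+e)\leq C\tau v^2$. This proves \eqref{eq:W3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
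Start from a large $n_0$ and apply Lemma~\ref{lmm:window} repeatedly. This yields consecutive windows $[n_j,n_{j+1}]$ with parameters $\tau_j$ and $v_j$.
Set $y_j=Y_{n_j}$, $w_j=n_j^{-r'/\beta}$ and $\pi_j=\tau_j/t_{n_j}$.
By the definition of $r'$ and \eqref{eq:W0}, $\pi_j\to0$ and
\begin{equation}\label{eq:w}
\tau_j\varepsilon_{n_j}^2\leq C(w_j\wedge\tau_jw_j^{2\beta}),\qquad
\pi_j\leq C\tau_jw_j^{2\beta-1},\qquad
1-C\pi_j\leq\frac{w_{j+1}}{w_j}\leq1.
\end{equation}
By \eqref{eq:W3}, $\tau_jv_j^2\geq C^{-1}(|y_j|\wedge\tau_j|y_j|^{2\beta})$.
So for $K$ large, \eqref{eq:W1} and \eqref{eq:w} show that
\begin{equation}\label{eq:drop}
|y_j|\geq Kw_j\quad\Rightarrow\quad y_{j+1}\leq y_j-C^{-1}(1\wedge K^{2\beta-1}\pi_j)|y_j|,
\end{equation}
with $C$ independent of $K$. Take $K$ large, then $j$ large, and distinguish three cases.

If $y_j\leq-Kw_j$, then \eqref{eq:drop} gives $y_{j+1}\leq y_j\leq-Kw_{j+1}$. By induction, this contradicts $y_j\to0$.
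If $y_j\geq Kw_j$, then \eqref{eq:drop} and \eqref{eq:w} give $y_{j+1}/w_{j+1}\leq y_j/w_j$.
If $|y_j|<Kw_j$, then \eqref{eq:W1} gives $y_{j+1}\leq2(K+C)w_{j+1}$.

Hence $|y_j|\leq Cw_j$.
By \eqref{eq:W1}, $\tau_jv_j^2\leq Cw_j$, and \eqref{eq:W2} extends the bound to the whole window.
We obtain $|Y_n|\leq Cn^{-r'/\beta}$, with $r'$ arbitrarily close to $r$.
\end{proof}

\section{Global Convergence Proofs}
\label{sec:global}

The two-sided rates bound the energy dissipated over a dyadic period. The Cauchy--Schwarz inequality turns this into a bound on the distance traveled.

\begin{proof}[Proof of Theorem~\ref{thm:iterates}]
By Remark~\ref{rmk:cover}, it suffices to work on $\Omega_{\beta,\zeta}$ with $a\vee\frac12\leq\beta<1$.
Raising $\beta$ to $\frac12$ does not change $r$.
Any limit of the iterates is stationary by Proposition~\ref{prp:base}.

\medskip\noindent{\bf(i)}
By \eqref{eq:energy} with $\eta=\frac12$, $D_{p,q}\leq C(|Y_p|+|Y_q|+R_{p,q})$.
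Integrating the tails in \eqref{eq:tail} and Lemma~\ref{lmm:energy} gives $\E[\mathbf{1}_{E_N}|Y_n|^{1/2}]\leq Cw_n^{1/2}$ and $\E[\mathbf{1}_{E_N}R_{p,q}^{1/2}]\leq Ce_{p,q}^{1/2}$.
Thus
\begin{equation}\label{eq:length}
\E\Big[\mathbf{1}_{E_N}\sum_{k=p+1}^q\gamma_kG_{k-1}\Big]\leq C(t_q-t_p)^{1/2}(w_p+w_q+e_{p,q})^{1/2}.
\end{equation}
We may take $\beta>\frac12$.
By monotonicity, $t_n\gamma_n^a\leq\sum_k\gamma_k^{1+a}<\infty$, hence $w_n+\gamma_n\leq Ct_n^{-1/\beta}$.
Let $p_j$ be the last index with $t_{p_j}\leq2^j$.
For $j$ large and $(p,q)=(p_j,p_{j+1})$, the right hand side of \eqref{eq:length} is at most
\[
C2^{j(1-1/\beta)/2}+C2^j\gamma_{p_j}^a\leq C2^{j(1-1/\beta)/2}+C\sum_{k=p_{j-1}+1}^{p_j}\gamma_k^{1+a}.
\]
This is summable in $j$.
Therefore $\sum_k\gamma_k\|b(\theta_{k-1})\|<\infty$ almost surely on every $E_N$.
Since $\theta_n=\theta_0-M_n-\sum_{k\leq n}\gamma_kb(\theta_{k-1})$, the iterates converge.

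\medskip\noindent{\bf(ii)}
The inequalities $sa>1-s$ and $\beta<1$ give $r>1-s$.

\step{Case 1. $\alpha\leq1$.}
Convergence follows from (i).
By \eqref{eq:r}, $w_n+w_{2n}+e_{n,2n}\leq Cn^{1-s-2r}$, so \eqref{eq:length} is at most $Cn^{1-s-r}$ for $(p,q)=(n,2n)$.
Summing over dyadic blocks,
\[
\E[\mathbf{1}_{E_N}\|\theta_n-\theta_\star\|]\leq Cn^{1-s-r}+\E[\|M_\infty-M_n\|]\leq Cn^{1-s-r}+Cn^{\frac12-s}.
\]
As $r\leq\frac12$, Markov's inequality gives the rate.

\step{Case 2. $\alpha>1$.}
Use the windows of Section~\ref{ssec:Hessian}, with $r'$ so close to $r$ that $r'>1-s$.
Let $J_n=\{j\colon n\leq n_j<2n\}$. Then $\sum_{j\in J_n}\tau_j\leq Cn^{1-s}$.
Telescoping \eqref{eq:W1} and using $|y_j|\leq Cn_j^{-r'/\beta}$,
\[
\sum_{j\in J_n}\tau_jv_j^2\leq Cn^{-r'/\beta}+Cn^{1-s}\varepsilon_n^2\leq Cn^{1-s-2r'}.
\]
Hence $\sum_{j\in J_n}\tau_jv_j\leq Cn^{1-s-r'}$.
Every large $n$ lies in a window that starts at or after $n/2$.
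Summing over dyadic blocks and using \eqref{eq:W2}, we get $\sup_{k\geq n}\|\theta_k-\theta_n\|\leq Cn^{1-s-r'}$.
This proves both the convergence and the rate.
\end{proof}

\section{Optimality Proofs}
\label{sec:optimal}

We build a valley of profile $\rho^{1+\alpha}$, where $\rho$ is the distance to its floor.
The noise holds the iterates at $\rho\asymp\gamma_n^{1-a}$, where the walls carry ripples of slope $\rho^\alpha\asymp\gamma_n^a$.
Modulating the noise along the ripples then produces a net drift of order $\gamma_n^a$ along the floor.
This mechanism is known in physics as the B\"uttiker--Landauer ratchet~\cite{But87,Lan88}.
We reproduce it at all dyadic scales and analyze it with a corrector, as in periodic homogenization.

Multiplying $F$ and $g$ by a constant has the same effect on the iterates as multiplying the learning rates by it.
We may thus assume $\gamma_1$ as small as needed.

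\paragraph{The ripples.}
Use coordinates $(x,y)\in\R\times\R^2$. Let $\rho=\|y\|$, and let $y^\perp$ be $y$ rotated by a right angle.
Choose $\chi\in\mathcal{C}_c^\infty((\frac12,2))$ with $\sum_{k\in\mathbb{Z}}\chi(2^k\rho)^2=1$ for $\rho>0$.
For a large integer $K$, set
\[
u(x,\rho)=\sum_{k\geq3}\chi(2^k\rho)\cos(2^kKx),\qquad
P(x,\rho)=\rho^\alpha\int_0^xu(x',\rho)\,\mathrm{d}x',\qquad
\sigma=\frac2{\sqrt{2-u}}.
\]
At most two terms of $u$ are nonzero, so $|u|\leq\sqrt2$ and $\sigma\leq2.7$.
For $0<\rho\leq\frac18$, the averages of $u$ and $u^2$ over $x\in[0,2\pi]$ are $0$ and $\frac12$.
The function $P$ is $2\pi$-periodic in $x$, vanishes for $\rho\geq\frac14$, and satisfies
\begin{equation}\label{eq:P}
|\partial_x^i\partial_\rho^jP|\leq CK^{i-1}\rho^{1+\alpha-i-j},\quad i+j\leq3,
\end{equation}
with $C$ independent of $K$.
The noise field is $\mathbf{n}=(\sigma,y^\perp/\rho)$ for $0<\rho<\frac14$, and $\mathbf{n}=0$ elsewhere.
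We also fix a smooth $\omega\colon[0,\infty)\to[0,1]$ that is positive on $(0,\infty)$, equal to the identity on $[0,\frac14]$ and constant on $[1,\infty)$.

\paragraph{The straight valley.}
For $\beta\in[a,1)$, let
\[
F(x,y)=f(x)+\int_0^\rho\omega^\alpha+P(x,\rho),\qquad f(x)=\int_0^{|x|}\omega^{\frac\beta{1-\beta}}.
\]
This function is coercive and has a bounded gradient.
Near the axis $\{\rho=0\}$, the derivatives of $F-f$ of order $j\leq3$ are $\OO(\rho^{1+\alpha-j})$.
Those of order $j=\lceil\alpha\rceil$ are therefore $(1+\alpha-j)$-H\"older.
Indeed, for two points whose distance is less than half the larger of their radii, use the bound of order $j+1$; otherwise, use the bound of order $j$.
Since $\frac\beta{1-\beta}\geq\alpha$, \hyp{asp:F} follows.

For $K$ large, \eqref{eq:P} gives $\partial_\rho F\geq\frac12\omega(\rho)^\alpha$, so the origin is the only stationary point.
Near it, $\rho^\alpha\leq2\|\nabla F\|$ and $|f'|\leq|\partial_xF|+\sqrt2\rho^\alpha\leq4\|\nabla F\|$. Hence
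\begin{equation}\label{eq:growth}
F\asymp|x|^{\frac1{1-\beta}}+\rho^{1+\alpha}\leq C\|\nabla F\|^{1/\beta}.
\end{equation}
This is a two-point instance, with $\theta_n\to0$ and $\Pb(\Omega_{\beta,\zeta})=1$ for some $\zeta$.

\paragraph{The circular valley.}
Parametrize a neighborhood of the horizontal unit circle of $\R^3$ by
\[
\Theta(x,y)=\big((1+y^{(1)})\cos x,\,(1+y^{(1)})\sin x,\,y^{(2)}\big),
\]
so that $\rho$ is the distance to the circle.
Let $\psi$ be smooth and positive on $(0,\frac12)$, equal to $\rho^\alpha$ on $[0,\frac14]$ and to $((\frac12-\rho)^+)^2$ on $[\frac38,\infty)$.
Set
\[
F(\theta)=\int_0^\rho\psi+P(x,\rho)+\int_0^{(\|\theta\|-2)^+}\omega^2,
\]
and transport $\mathbf{n}$ by the differential of $\Theta$.
As above, $F$ is coercive, has a bounded gradient and satisfies \hyp{asp:F}.
Its stationary points are the circle, where $a$ is a {\L}ojasiewicz exponent, and the plateau $\{\rho\geq\frac12,\|\theta\|\leq2\}$, where $\frac23$ is one.
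This is again a two-point instance.
For this valley, we set $f=0$ and lift the angle $x$ to $\R$ along the trajectory.

\begin{lemma}\label{lmm:ratchet}
Take $K$ large enough, then $\gamma_1$ small enough.
In either valley, start from $x_0=0$ and $\rho_0=(\gamma_1/2)^{1-a}$.
Then $(\gamma_{n+1}/3)^{1-a}\leq\rho_n\leq2\rho_0$ for all $n$, and there are almost surely finite random variables $Z_k$ such that
\begin{equation}\label{eq:ratchet}
x_n-x_k\geq\sum_{j=k+1}^n\gamma_j\Big(\frac{\gamma_j^a}{20}-2f'(x_{j-1})^+\Big)-Z_k,\quad0\leq k\leq n.
\end{equation}
Under \hyp{asp:poly} with $2as<1$, one has $Z_k=\OO(\gamma_k^{1-a}\ln k)$ almost surely.
\end{lemma}

\begin{proof}
In Steps~1 and~2, $\oo(1)$ denotes a quantity that can be made uniformly small by taking $K$ large, then $\gamma_1$ small.
We write $\gamma=\gamma_n$, drop the index $n-1$ from the coordinates, and set $v_n=\gamma_n/(2\rho_{n-1}^{1+\alpha})$.

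\step{Step 1. The radius.}
We show by induction that $v_n\leq1.01$ and $\rho_{n-1}\leq2\rho_0$. This holds for $n=1$, since $v_1=1$.
Assume it at rank $n$. Then $\gamma\leq3\rho^{1+\alpha}$, and
\begin{equation}\label{eq:update}
\begin{aligned}
x_n&=x-\gamma f'(x)-\gamma\rho^\alpha u+\gamma\sigma X_n+\OO(\gamma\rho^{1+\alpha}),\\
y_n&=y-\gamma\,\partial_\rho F\,\frac y\rho+\gamma X_n\frac{y^\perp}\rho+\OO(\gamma\rho^{1+\alpha}).
\end{aligned}
\end{equation}
The remainders vanish in the straight valley.
In the circular one, they come from the second order terms of $\Theta^{-1}$, which are $\OO(\gamma^2)$, and from the metric factor $(1+y^{(1)})^{-2}$ in front of $\partial_xF$.
Since $\partial_\rho F=(1+\oo(1))\rho^\alpha$ and $\gamma/\rho=\oo(1)$, Pythagoras' theorem gives
\begin{equation}\label{eq:radius}
\rho_n-\rho=-(1+\oo(1))\gamma\rho^\alpha+(1+\oo(1))\frac{\gamma^2}{2\rho}=\gamma\rho^\alpha\big(v_n-1+\oo(1)\big).
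\end{equation}
In particular $\rho_n/\rho=1+\oo(1)$.
If $v_n\leq1.005$, this gives $v_{n+1}\leq1.01$. Otherwise $\rho_n\geq\rho$, and $v_{n+1}\leq v_n$.
If $\rho\leq\frac32\rho_0$, then $\rho_n\leq2\rho_0$. Otherwise $v_n\leq\frac23$, and $\rho_n\leq\rho$.
This completes the induction.

\step{Step 2. The corrector.}
For $0<\rho\leq\frac18$, the function $(u+\frac14)(1-\frac u2)=\frac78u-\frac12(u^2-\frac12)$ has mean zero in $x$.
It is a sum of boundedly many terms $\varphi(2^k\rho)\cos(j2^kKx)$, with $\varphi$ in a fixed finite family of smooth functions, $1\leq j\leq4$ and $2^k\asymp1/\rho$.
Let $V$ be the periodic function of mean zero in $x$ such that
\[
\partial_x^2V=\frac{(u+\frac14)(1-\frac u2)}{2\rho},
\qquad\text{that is,}\qquad
\frac{\sigma^2}2\partial_x^2V=\frac{u+\frac14}{2\rho}.
\]
Termwise integration gives $|\partial_x^iV|\leq CK^{i-2}\rho^{1-i}$ for $0\leq i\leq3$, and $|\partial_\rho V|\leq CK^{-2}$.

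By \eqref{eq:radius}, $V(x_n,\rho_n)-V(x_n,\rho)=\oo(1)\gamma\rho^\alpha$.
We expand $V(x_n,\rho)-V(x,\rho)$ using \eqref{eq:update}.
The second order term is
\[
\tfrac12\partial_x^2V\,(x_n-x)^2=\gamma\rho^\alpha v_n\big(u+\tfrac14\big)+\OO\big(\gamma\rho^\alpha(|f'(x)|+\rho^\alpha)\big),
\]
and the third order remainder is $\OO(K\gamma^3/\rho^2)=\oo(1)\gamma\rho^\alpha$.
Set $\Psi_n=x_n+V(x_n,\rho_n)-2\rho_n$ and $\Delta_n=\gamma\sigma(1+\partial_xV)X_n$.
The $\Delta_n$ are martingale increments with $|\Delta_n|\leq3\gamma_n$.
Collecting terms,
\[
\Psi_n-\Psi_{n-1}=\Delta_n-(1+\oo(1))\gamma f'(x)+\gamma\rho^\alpha\Big[-u+v_n\big(u+\tfrac14\big)-2(v_n-1)+\oo(1)\Big].
\]
The bracket equals $\frac14+(1-v_n)(\frac74-u)+\oo(1)$.
It is at least $\frac15$, because $1-v_n\geq-0.01$ and $0<\frac74-u<4$.
Moreover $\rho^\alpha\geq(\gamma/2.02)^a\geq\gamma^a/2$. Hence
\begin{equation}\label{eq:Psi}
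\Psi_n-\Psi_{n-1}\geq\Delta_n+\tfrac1{10}\gamma_n^{1+a}-2\gamma_nf'(x_{n-1})^+.
\end{equation}

\step{Step 3. The martingale.}
Let $S_k=\sup_{n\geq k}\sum_{j=k+1}^n(-\Delta_j-\frac1{20}\gamma_j^{1+a})$ and $\vartheta=\gamma_{k+1}^{a-1}/90$.
For $j>k$, the conditional expectation of $\ee^{-\vartheta\Delta_j}$ is at most $\exp(\frac92\vartheta^2\gamma_j^2)\leq\exp(\vartheta\gamma_j^{1+a}/20)$.
The maximal inequality for nonnegative supermartingales gives $\Pb(S_k>h)\leq\ee^{-\vartheta h}$.
Thus $S_k$ is finite and, by the Borel--Cantelli lemma, $S_k=\OO(\gamma_k^{1-a}\ln k)$ almost surely.
Summing \eqref{eq:Psi} and using $|V|\leq\rho$ proves \eqref{eq:ratchet} with $Z_k=S_k+3\rho_k$.

Finally, assume \hyp{asp:poly} and $2as<1$, and let $n$ be large.
If $v_n\leq\frac12$, then $\gamma_n^{1-a}\leq\rho_{n-1}\leq1$, and \eqref{eq:radius} gives
\[
\frac{\rho_n}{\rho_{n-1}}\leq1-\frac13\gamma_n\rho_{n-1}^{\alpha-1}\leq1-\frac13(\gamma_n\wedge\gamma_n^{2a})\leq\frac{\gamma_{n+1}}{\gamma_n},
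\]
so that $v_{n+1}\geq v_n$. If $v_n>\frac12$, then $v_{n+1}\geq\frac14$.
Hence $\inf_nv_n>0$, that is, $\rho_k=\OO(\gamma_k^{1-a})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
{\bf(i)}
In the circular valley, \eqref{eq:ratchet} gives $x_n\to\infty$, while $x_n-x_{n-1}\to0$.
Since $\rho_n\leq2\rho_0$ and $\nabla F(\theta_n)\to0$, we also have $\rho_n\to0$.
The accumulation set is thus the whole circle.

\medskip\noindent{\bf(ii), (iii)}
We distinguish according to the term that achieves the minimum in \eqref{eq:r}.

\step{Case 1. $sa(2\beta-1)\geq\beta(1-s)$.}
Then $\beta>\frac12$ and $r=\frac{\beta(1-s)}{2\beta-1}$.
Start the straight valley at $x_0=\frac14$, $y_0=0$.
The noise vanishes on the axis, so $y_n=0$, and $x_n=x_{n-1}-\gamma_nx_{n-1}^{\beta/(1-\beta)}$ decreases to $0$.
With $\iota=\frac{2\beta-1}{1-\beta}$, one has $x_n^{-\iota}-x_{n-1}^{-\iota}\sim\iota\gamma_n$.
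Hence $x_n\asymp t_n^{-1/\iota}\asymp n^{1-s-r}$ and $F(\theta_n)\asymp n^{-r/\beta}$, which proves both claims.

\step{Case 2. $sa(2\beta-1)<\beta(1-s)$.}
Then $r=sa$ and $2as<1-s+sa/\beta\leq1$, so all of Lemma~\ref{lmm:ratchet} applies.

For (iii), take the circular valley, for which $\Pb(\Omega_{\beta,\zeta})=1$ for some $\zeta$, as $\beta\geq a$.
By Theorem~\ref{thm:iterates}, $x_n$ has a limit $x_\star$.
Letting $n\to\infty$ in \eqref{eq:ratchet},
\[
x_\star-x_k\geq C^{-1}k^{1-s-sa}-\OO(k^{sa-s}\ln k).
\]
The first term dominates because $2as<1$, and $\|\theta_k-\theta_\star\|\geq C^{-1}|x_k-x_\star|$ for $k$ large.

For (ii), take the straight valley.
If $\beta=a$, then \eqref{eq:growth} gives $F(\theta_n)\geq C^{-1}\rho_n^{1+\alpha}\geq C^{-1}\gamma_n$ for $n$ large, as required.
If $\beta>a$, let $\ell_k=(\gamma_{k+1}^a/80)^{(1-\beta)/\beta}$.
Then $Z_k+|x_{k+1}-x_k|=\oo(\ell_k)$ as $k\to\infty$.
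Moreover, the $j$-th summand in \eqref{eq:ratchet} is at least $\gamma_j^{1+a}/40$ whenever $x_{j-1}\leq\ell_{j-1}$.

Suppose first that $x_k>\ell_k$ infinitely often.
For $n$ large, let $k\leq n$ be the last such index.
Either $k=n$, or \eqref{eq:ratchet} gives $x_n\geq x_{k+1}-Z_{k+1}\geq\ell_k/2$.
In both cases, $x_n\geq\ell_n/2$.

Suppose instead that $x_k\leq\ell_k$ for all large $k$.
Letting $n\to\infty$ in \eqref{eq:ratchet}, where $x_n\to0$, gives $-x_k\geq C^{-1}k^{1-s-sa}-\oo(\ell_k)$.
The inequality defining Case~2 says exactly that $\ell_k=\oo(k^{1-s-sa})$. Hence $|x_k|\geq\ell_k$ for $k$ large.

In either situation, $|x_n|\geq\ell_n/2$ eventually, and \eqref{eq:growth} yields $F(\theta_n)\geq C^{-1}n^{-sa/\beta}$.
\end{proof}

\begin{remark}\label{rmk:bias}
Take the circular valley with $\alpha=1$.
Its oracle is also a biased oracle for $F-P$, in the sense of the three inequalities of \hyp{asp:g}.
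The landscape $F-P$ satisfies \hyp{asp:coercive} and \hyp{asp:Loj}, has a Lipschitz Hessian, and equals $\rho^2/2$ near the circle.
Yet the iterates do not converge for $\frac12<s\leq\frac23$.
\end{remark}

\section*{Conclusion}

On a {\L}ojasiewicz landscape of class $\mathcal{C}^{1+\alpha}$, $0<\alpha\leq2$, the worst long-run effect of the noise of SGD is that of a force of size $\gamma_n^{\alpha/(1+\alpha)}$.
Balancing this force against the {\L}ojasiewicz inequality gives the function-value rate.
Integrating it in time gives the iterate rate and the threshold $s=\frac{1+\alpha}{1+2\alpha}$ for global convergence.

We have not removed the factor $n^\epsilon$ for $\alpha>1$, nor sought the least number of moments needed there.
The range $\alpha>2$ also remains open.
It is natural to expect the same threshold for bounded unbiased noise, but a proof along our lines would require an analogue of Lemma~\ref{lmm:window} for polynomial models of higher degree.

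\appendix
\section{Ancillary Results}
\label{apx}

We use two classical inequalities.

\begin{lemma}\label{lmm:martingale}
Let $(Z_k)$ be a real square integrable martingale started at $0$, with predictable bracket $\langle Z\rangle$, and let $h,\vartheta>0$.
\begin{enumerate}[\bf(i)]
\item \textup{\cite{DS65}} One has $\Pb(\exists k\colon Z_k\geq h+\vartheta\langle Z\rangle_k)\leq(1+\vartheta h)^{-1}$.
\item \textup{\cite{Fre75}} If the increments are bounded by $B$ and $\langle Z\rangle_k\leq V$, for constants $B$ and $V$, then $\Pb(Z_k\geq h)\leq\exp(-\frac{h^2}{2V+2Bh})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lmm:smoothing}
Assume \hyp{asp:F} with $\alpha\leq1$. For every $\gamma>0$, there is a $\mathcal{C}^2$ function $\widetilde F$ with
\[
|\widetilde F-F|\leq C\gamma,\qquad\|\nabla\widetilde F-\nabla F\|\leq C\gamma^a,\qquad\|\nabla^2\widetilde F\|\leq C\gamma^{2a-1},
\]
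where $C$ only depends on $L$ and $m$.
\end{lemma}

\begin{proof}
Let $Z$ be a standard Gaussian vector, $\ell=\gamma^{1/(1+\alpha)}$ and $\widetilde F(\theta)=\E[F(\theta+\ell Z)]$.
With $U=\nabla F(\theta+\ell Z)-\nabla F(\theta)$,
\[
\widetilde F(\theta)-F(\theta)=\E[F(\theta+\ell Z)-F(\theta)-\ell\nabla F(\theta)^\top Z],\qquad
\nabla\widetilde F(\theta)-\nabla F(\theta)=\E[U],
\]
and Gaussian integration by parts gives $\nabla^2\widetilde F(\theta)=\ell^{-1}\E[UZ^\top]$.
By \hyp{asp:F}, these three quantities are $\OO(\ell^{1+\alpha})$, $\OO(\ell^\alpha)$ and $\OO(\ell^{\alpha-1})$.
\end{proof}

\begin{lemma}\label{lmm:noise}
Assume \hyp{asp:F}--\ref{asp:poly} with $\alpha>1$, and let $0<s'<s$. Almost surely, for all large $p$,
\[
\|M_j-M_i\|^2\leq p^{-s'}(1+t_j-t_i),\quad p\leq i\leq j\leq2p.
\]
\end{lemma}

\begin{proof}
As the trajectory is almost surely bounded, it suffices to treat $\xi_k\mathbf{1}_{\|\theta_{k-1}\|\leq R}$ for each integer $R$.
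We may thus assume that the conditional fourth moments of the $\xi_k$ are bounded by a constant.
Then $\Pb(\|\xi_k\|>\gamma_k^{-1/2})\leq C\gamma_k^2$ is summable, so eventually $\xi_k$ coincides with $\xi_k'=\xi_k\mathbf{1}_{\|\xi_k\|\leq\gamma_k^{-1/2}}$.
The conditional mean of $\xi_k'$ is $\OO(\gamma_k^{3/2})$.
These means contribute at most $C\sum_{k>p}\gamma_k^{5/2}\leq C\gamma_p^{1/2}=\oo(p^{-s'/2})$ to $M_j-M_i$.

Once centered, the increments $\gamma_k\xi_k'$, $i<k\leq j$, are bounded by $2\gamma_p^{1/2}$, and their conditional variances add up to at most $C\gamma_p(t_j-t_i)$.
By Lemma~\ref{lmm:martingale}(ii), applied to each coordinate, their sum exceeds $\frac12p^{-s'/2}(1+t_j-t_i)^{1/2}$ in norm with probability at most $C\exp(-p^{(s-s')/2}/C)$.
A union bound over $(i,j)$ and the Borel--Cantelli lemma conclude the proof.
\end{proof}

The last lemma is deterministic and treats both signs of the curvature.

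\begin{lemma}\label{lmm:linear}
Let $|\mu|\leq L$, $\tau=t_q-t_p\geq1$ and $\gamma_{p+1}L\leq\frac12$. Set $\ell=(|\mu|+\tau^{-1})^{-1}$.
There is $C$, depending only on $L$, such that the following holds.
\begin{enumerate}[\bf(i)]
\item If real numbers $W_k$ satisfy $|W_j-W_i|^2\leq e(1+t_j-t_i)$ for $p\leq i\leq j\leq q$, then the recursion $u_k=(1-\mu\gamma_k)u_{k-1}+W_k-W_{k-1}$, $p<k\leq q$, has a solution with $u_k^2\leq C\ell e$ for $p\leq k\leq q$.
\item Every solution of $h_k=(1-\mu\gamma_k)h_{k-1}$ satisfies $\ell h_k^2\leq C\sum_{i=p+1}^q\gamma_ih_{i-1}^2$ for $p\leq k\leq q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\frac1{L+1}\leq\ell\leq\tau$.

\medskip\noindent{\bf(i)}
If $\mu\geq0$, take the solution with $u_p=0$. If $\mu<0$, take the one with $u_q=0$. They are respectively
\begin{align*}
u_k&=\sum_{i=p+1}^k\pi_i(W_i-W_{i-1}),&\pi_i&=\prod_{l=i+1}^k(1-\mu\gamma_l),\\
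u_k&=-\sum_{i=k+1}^q\pi_i(W_i-W_{i-1}),&\pi_i&=\prod_{l=k+1}^i(1+|\mu|\gamma_l)^{-1}.
\end{align*}
In both cases the weights are monotone, lie in $[0,1]$, and satisfy $|\mu|\gamma_i\pi_i=|\pi_i-\pi_{i-1}|$.
Hence $\sum_i\gamma_i\pi_i\leq\tau\wedge|\mu|^{-1}\leq2\ell$.
Write $\pi_i=\int_0^1\mathbf{1}_{\pi_i>x}\,\mathrm{d}x$.
Each set $\{i\colon\pi_i>x\}$ is an interval, so Jensen's inequality gives
\[
u_k^2\leq\int_0^1e\Big(1+\sum_i\gamma_i\mathbf{1}_{\pi_i>x}\Big)\mathrm{d}x\leq e(1+2\ell)\leq C\ell e.
\]

\noindent{\bf(ii)}
For all $i$ and $k$, $|h_i|\geq\ee^{-2|\mu||t_i-t_k|}|h_k|$.
The intervals $(t_{i-1},t_i]$, $p<i\leq q$, that meet $[t_k-\ell,t_k+\ell]$ have total length at least $\ell$.
For each of them, $|\mu||t_{i-1}-t_k|\leq\frac32$, so that $|h_{i-1}|\geq\ee^{-3}|h_k|$.
\end{proof}

\end{document}
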